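# Efficient Estimation of Average Treatment Effects at High Confidence Levels Under Covariate Adaptive Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experimenters often use baseline covariates to balance their treatment groups. For designs that balance finitely many strata, Rafi (2023) showed that Hahn's variance $V$ is the efficiency bound for the average treatment effect, and that it is attainable when outcomes have two moments. That result describes errors whose probability stays fixed as the sample size $n$ grows. We extend it to error probabilities $e^{-t}$, with $t$ ranging from a constant to order $n$, and to designs that use all covariates. Given $T_n=o(n)$, one estimator has the error quantiles of $\mathcal N(0,V/n)$ simultaneously for $1\le t\le T_n$, still under two moments and without smoothness. Within a class that includes stratified designs, matched pairs and rerandomization, we give the necessary and sufficient condition on the design for this to be possible. When $t$ is of order $n$ and outcomes have exponential moments, an explicit rate function replaces $V$, and we characterize the designs that attain it. Matched pairs do, whereas no design based on finitely many strata does if covariates vary within strata. For bounded outcomes we find the exact leading term of the unavoidable loss. It ranks independent assignment, permuted blocks and matched pairs, which the variance bound cannot distinguish.

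## 1 Introduction

Many randomized experiments let the assignment of treatment depend on baseline covariates. The experimenter may balance the arms within strata, pair similar units, or redraw an assignment that looks unbalanced. We refer to all such procedures as covariate adaptive randomization (CAR). A common reason for using them is protection against an unlucky assignment. Existing efficiency theory for the average treatment effect (ATE) says little about that protection, because it concerns typical errors. This paper asks two questions. How small can the estimation error be made at a confidence level $1-e^{-t}$, when $t$ may grow with the sample size $n$? And which designs allow that accuracy to be reached? We answer the first with bounds for $t=o(n)$ and for $t$ of order $n$. The answer to the second is the same on both scales: a fixed amount of covariate imbalance must have probability smaller than every power of $e^{-t}$.

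Our starting point is Rafi (2023). For the stratified designs of Bugni, Canay and Shaikh (2018, 2019), he proves that the variance $V$ of Hahn (1998) is the semiparametric efficiency bound, whatever the assignment mechanism. He also proves that a cross-fitted augmented inverse probability weighted (AIPW) estimator attains it when outcomes have two moments. Lower bounds for wider classes of designs are given by Armstrong (2022), Bai et al. (2026), and Li and Simchi-Levi (2026). Efficient estimation is studied by Bannick et al. (2023) under general stratified designs, by Wang and Li (2024) under rerandomization, and by Cytrynbaum (2021) and Bai et al. (2026) under fine stratification. Cytrynbaum (2026) and Li and Simchi-Levi (2026) obtain rates of convergence to the bound. These results concern limit distributions or mean squared error. They do not control rare errors at the efficient level. With two moments, even the AIPW estimator that knows the true regression functions can fail badly once $t$ is of order $\log n$ (Remark 4.1).

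Our first contribution strengthens Rafi's conclusion without adding any assumption on the population. Given $T_n=o(n)$, we construct one estimator whose error quantiles match those of $\mathcal N(0,V/n)$ at all levels $e^{-t}$ with $1\le t\le T_n$. The result is locally uniform, matches a local minimax lower bound, and comes with confidence intervals. The estimator uses the design only through its strata. We show that the balance condition it needs is necessary for any estimator, and that the range $T_n=o(n)$ cannot be enlarged. Taking $T_n=1$ and a stratified design recovers Rafi's attainability result under his assumptions.

Our second contribution concerns $t$ of order $n$. Here the bound is an explicit rate function, and the assignment mechanism matters. Among all covariate-based designs, we characterize those under which some estimator attains the bound. Matched pairs qualify. No design in Rafi's class does, unless the strata determine the covariates. For bounded outcomes and errors of size $\varepsilon$, the smallest possible loss in the exponent is $\varepsilon^4\Omega/(8V^4)$ to leading order, with one explicit constant $\Omega$ for independent assignment and another for permuted blocks. Bai et al. (2026) show that a fast-balancing property is necessary for efficiency of the unadjusted estimator. The loss found here applies to all estimators, so covariate adjustment cannot remove it.

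The criteria we use come from the literature on independent data. Error exponents and the change-of-measure lower bound are due to Bahadur (1960); see also Puhalskii and Spokoiny (1998). Ermakov (2008, 2012) gives lower bounds for moderate deviations. In parametric models, the failure of Bahadur's bound is tied to curvature (Efron 1975; Fu 1982; Kester and Kallenberg 1986). Our $\Omega$ plays the role of a curvature that the design can reduce or remove. Clipping large observations is standard in robust mean estimation, where Catoni (2012), Devroye et al. (2016), Lee and Valiant (2020), and Minsker and Ndaoud (2020) obtain Gaussian-type tails. Post-stratification is also classical (see Miratrix, Sekhon and Yu 2013). For experiments, Sandoval et al. (2026) give finite-sample intervals of optimal order for bounded outcomes, and Azriel, Krieger and Kapelner (2022) compare blocking designs by a different tail criterion. To our knowledge, the attainability theorems and the comparison of designs below are new.

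Section 2 describes the population and the designs. Section 3 states the lower bounds, and Section 4 determines when they are attained. Section 5 computes the loss from coarse designs, and Section 6 concludes. Proofs are in the appendix.

## 2 Preliminaries

We write $\mathbb P_n$ for the sample average and $\bar\Phi$ for the upper tail of the standard normal law. A *speed* is a sequence $t=(t_n)$ with $t_n\ge1$. Events $E_n$ are *negligible at speed $t$* if $t_n^{-1}\log\Pr(E_n)\to-\infty$. We write $\xi_n=o_t(b_n)$ if $\{|\xi_n|>\eta b_n\}$ is negligible for every $\eta>0$. At speed $1$ this is the usual $o_p(b_n)$. Finite unions of negligible events are negligible, and negligibility at speed $T$ implies negligibility at every speed $t=O(T)$.

### 2.1 The population

Each unit has potential outcomes $Y(0),Y(1)$ and covariates $Z\in\mathbb R^k$.

**Assumption 2.1.** The vectors $(Y_i(0),Y_i(1),Z_i)$ are i.i.d. with law $Q\in\mathbf Q$, where $\mathbf Q$ is the set of all laws with $\mathbb E Y(a)^2<\infty$ for $a=0,1$.

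Let $\mathbf Q_{\exp}$ be the subset on which $\mathbb Ee^{\lambda|Y(a)|}<\infty$ for all $\lambda$ and $a$. Let $Q^a$ be the law of $(Y(a),Z)$ and $G$ the law of $Z$. Any $Q^0,Q^1$ with a common $G$ arise from a joint law, and nothing below depends on which joint law is chosen. The ATE is $\beta(Q)=\mathbb E[Y(1)-Y(0)]$.

The experimenter fixes a Borel stratum label $S=\mathbb S(Z)\in\{1,\dots,\mathcal S\}$ and targets $\pi(s)\in(0,1)$. We regard $\pi=\pi(\mathbb S(z))$ as a function of $z$, and put
$$\pi_1=\pi,\qquad \pi_0=1-\pi,\qquad w_1=1/\pi_1,\qquad w_0=-1/\pi_0,\qquad \underline\pi=\min_{a,s}\pi_a(s).$$
Let $m_a(Z)$ and $\sigma_a^2(Z)$ be the conditional mean and variance of $Y(a)$, and let $\tau=m_1-m_0$. The bound of Hahn and Rafi is
$$V(Q)=\mathbb E\left[\frac{\sigma_1^2}{\pi_1}+\frac{\sigma_0^2}{\pi_0}\right]+\operatorname{Var}\tau(Z).$$

### 2.2 Sampling and assignment

**Assumption 2.2.** Given all potential outcomes and covariates, the assignments $\mathbf A=(A_1,\dots,A_n)\in\{0,1\}^n$ have law $\alpha_n(\cdot\mid\mathbf Z)$, where $\mathbf Z=(Z_1,\dots,Z_n)$ and $\alpha_n$ does not depend on $Q$. The data are $(Y_i,A_i,Z_i)_{i\le n}$, with $Y_i=Y_i(A_i)$.

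Assumptions 2.1 and 2.2 hold throughout. We call $(\alpha_n)$ the *design* and denote the law of the data by $P_{n,Q}$. A design is *stratum-based* if it depends on $\mathbf Z$ only through the stratum labels $\mathbf S$, as in Rafi (2023). Let $N_s$ be the number of units in stratum $s$, and $N_{as}$ the number of these in arm $a$. We set $0/0=0$. The imbalance in a function $f$ of the covariates is
$$D_n(f)=\frac1n\sum_{i=1}^n\{A_i-\pi(S_i)\}f(Z_i).$$

**Definition 2.1.** A design is *balanced at speed $t$* under $G$ if $D_n(f)=o_t(1)$ for every bounded Borel $f$.

Attainability at speeds $o(n)$ uses one more condition. It holds automatically for stratum-based designs.

**Assumption 2.3.** There are constants $\kappa\ge1$ and $(\kappa_b)_{b>0}$ such that, for all $n$, all $G$, and all $f$ with $|f|\le b$ and $\mathbb E_G[f\mid S]=0$,
$$\mathbb E\exp\{nD_n(f)\}\le\kappa\exp\{\kappa_b\,n\,\mathbb E_Gf^2\}.$$

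**Lemma 2.1.**

*(a) Let $t_n\le n$. If $D_n(f)=o_t(1)$ for all bounded Lipschitz $f$, then the same holds for every $f$ such that $\mathbb E_Ge^{\lambda|f|}<\infty$ for all $\lambda$.*

*(b) Let Assumption 2.3 hold and $t_n=o(n)$. The design is balanced at speed $t$ if and only if $N_{1s}/N_s-\pi(s)=o_t(1)$ for every stratum of positive probability.*

By (b), Rafi's designs are exactly the stratum-based designs that are balanced at speed $1$. The claims in the following examples are verified in Appendix B.

**Example 2.1 (Stratum-based designs).** Every stratum-based design satisfies Assumption 2.3. Simple stratified random assignment (SSRA) treats units independently with probabilities $\pi(S_i)$. Stratified permuted block randomization (SPBR) treats a uniformly chosen set of $\lfloor\pi(s)N_s\rfloor$ units, independently across strata. Both are balanced at every speed $o(n)$. No stratum-based design is balanced at speed $n$, unless $Z$ is almost surely a function of $S$.

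**Example 2.2 (Small blocks and fine strata).** Suppose that $\mathbf Z$ is used to form blocks of at most $J$ units, that blocks are randomized independently, and that $\Pr(A_i=1\mid\mathbf Z)=\pi(S_i)$. Then Assumption 2.3 holds and the design is balanced at every speed $o(n)$.

For $\pi\equiv1/2$, the matched pairs design minimizes the sum over pairs of $\min(1,\|Z_i-Z_j\|)$ and treats one random unit in each pair. A leftover unit is assigned by a coin. This design is balanced at speed $n$ under every $G$. For general $\pi$, so is SPBR carried out within the shrinking dyadic cells described after Assumption 4.1.

**Example 2.3 (Rerandomization).** If $\alpha_n'\le J\alpha_n$ for a constant $J$, then $(\alpha_n')$ inherits Assumption 2.3 and every balance property of $(\alpha_n)$. This covers keeping the best of $J$ draws by any criterion. It also covers redrawing until acceptance, when the acceptance probability given $\mathbf Z$ is at least $1/J$.

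## 3 Efficiency bounds

The error radius of an estimator at confidence level $1-e^{-t}$ is
$$r_n(\hat\beta_n,Q,t)=\inf\{r\ge0:\ P_{n,Q}(|\hat\beta_n-\beta(Q)|>r)\le e^{-t}\}.$$
Define $\zeta(t)$ by $2\bar\Phi(\zeta(t))=e^{-t}$, so that $\zeta(t)\sim\sqrt{2t}$ as $t\to\infty$. An error with law $\mathcal N(0,V/n)$ has radius $\zeta(t)\sqrt{V/n}$. To exclude superefficiency we take the worst case over a neighborhood. With $d(Q,Q_0)=\sum_a\chi^2(Q^a\,\|\,Q_0^a)$, set
$$\mathcal R_n(\hat\beta_n;Q_0,t,c)=\sup\left\{\frac{\sqrt n\,r_n(\hat\beta_n,Q,t)}{\zeta(t)}:\ Q\in\mathbf Q,\ d(Q,Q_0)\le \frac{ct}{n}\right\}.$$

When $t$ is of order $n$, the relevant errors do not shrink, and we work with their exponents. For $Q\in\mathbf Q_{\exp}$ define
$$\gamma_a(\lambda,z)=\log\mathbb E[e^{\lambda w_aY(a)}\mid Z=z],\qquad \bar\gamma=\pi_1\gamma_1+\pi_0\gamma_0,$$
$$\Lambda_Q(\lambda)=\log\mathbb Ee^{\bar\gamma(\lambda,Z)},\qquad I_Q(\lambda)=\lambda\Lambda_Q'(\lambda)-\Lambda_Q(\lambda).$$
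If $V(Q)>0$, the threshold $\Lambda_Q'(\lambda)$ is strictly increasing in $\lambda$ and equals $\beta(Q)$ at $\lambda=0$ (Lemma 3.2). For $\lambda\neq0$, the *shortfall* of an estimator is
$$\Delta(\hat\beta;Q,\lambda)=I_Q(\lambda)+\limsup_{n\to\infty}\frac1n\log P_{n,Q}\big(\lambda\hat\beta_n\ge\lambda\Lambda_Q'(\lambda)\big).$$
Thus the probability that the estimator lands beyond the threshold decays with exponent $I_Q(\lambda)-\Delta$.

**Theorem 3.1.**

*(a) Let the design be balanced at speed $1$ under the covariate law of $Q_0\in\mathbf Q$. Let $t_n=o(n)$ be a speed with a limit in $[1,\infty]$. Every estimator satisfies*
$$\lim_{c\to\infty}\liminf_{n\to\infty}\mathcal R_n(\hat\beta_n;Q_0,t_n,c)\ge\sqrt{V(Q_0)}.$$

*(b) Let the design be balanced at speed $1$ under every $G$, and let $\hat\beta_n$ be consistent at every law in $\mathbf Q_{\exp}$. Then $\Delta(\hat\beta;Q,\lambda)\ge0$ for all $\lambda\ne0$ and all $Q\in\mathbf Q_{\exp}$ with $V(Q)>0$.*

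For bounded $t_n$, part (a) is the known bound of Rafi (2023) and Bai et al. (2026) in quantile form. The two parts agree for small errors: if $\varepsilon=\Lambda_Q'(\lambda)-\beta(Q)$, then $I_Q(\lambda)\sim\varepsilon^2/(2V(Q))$ as $\lambda\to0$. Neither bound depends on the design except through $\pi$. The next two subsections give the likelihood calculations behind them.

### 3.1 Likelihood ratios under a general design

The product formula below is as in Armstrong (2022) and Rafi (2023). The inequality allows us to assume balance only at the center of a neighborhood.

**Lemma 3.1.** *If $\ell_a=dQ^a/dQ_0^a$ exists for $a=0,1$, then $dP_{n,Q}/dP_{n,Q_0}=\prod_i\ell_{A_i}(Y_i,Z_i)$. For every event $E$,*
$$P_{n,Q}(E)^2\le e^{n\,d(Q,Q_0)}P_{n,Q_0}(E).$$
*Hence events negligible at speed $t$ under $Q_0$ remain so under $Q_n$ whenever $d(Q_n,Q_0)=O(t_n/n)$.*

### 3.2 A least favorable family for large deviations

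For $Q\in\mathbf Q_{\exp}$, define $Q_\lambda$ by
$$\frac{dQ_\lambda^a}{dQ^a}(y,z)=\exp\{\lambda w_ay-\gamma_a(\lambda,z)+\bar\gamma(\lambda,z)-\Lambda_Q(\lambda)\}.$$
Put $f_\lambda=\gamma_1(\lambda,\cdot)-\gamma_0(\lambda,\cdot)$, and let $\hat\beta_{n,\rm HT}=\mathbb P_n[w_AY]$ be the Horvitz–Thompson estimator.

**Lemma 3.2.** *The law $Q_\lambda$ belongs to $\mathbf Q_{\exp}$, and $f_\lambda(Z)$ has all exponential moments under $Q$ and $Q_\lambda$. Moreover,*
$$\Lambda_{Q_\lambda}(u)=\Lambda_Q(\lambda+u)-\Lambda_Q(\lambda),\qquad \Lambda_Q'(\lambda)=\beta(Q_\lambda),\qquad \Lambda_Q''(\lambda)=V(Q_\lambda),$$
*and $V(Q_\lambda)>0$ if $V(Q)>0$. Under every design,*
$$\frac1n\log\frac{dP_{n,Q_\lambda}}{dP_{n,Q}}=\lambda\hat\beta_{n,\rm HT}-\Lambda_Q(\lambda)-D_n(f_\lambda).\tag{3.1}$$

Without its last term, (3.1) would describe an exponential family with sufficient statistic $\hat\beta_{n,\rm HT}$. The departure from that form is an imbalance, which the experimenter controls.

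## 4 Efficient estimation of the ATE at high confidence levels

Fix a speed $T_n=o(n)$. We call an estimator *$T$-efficient at $Q_0$* if
$$\limsup_{n\to\infty}\mathcal R_n(\hat\beta_n;Q_0,t_n,c)\le\sqrt{V(Q_0)}\quad\text{for every }c<\infty\text{ and every speed }t=O(T).$$
Our estimator uses a partition of the covariate space and a clipping level.

**Assumption 4.1.** $K_n\to\infty$ and $K_n^6T_n/n\to0$. The Borel partition $\mathcal C_n$ of $\mathbb R^k$ refines the strata and has at most $K_n$ cells. For every $G$ and $f\in L_2(G)$, $\mathbb E_G[f\mid\mathcal C_n]\to f$ in $L_2(G)$.

This restricts only the analyst's choices. For example, intersect the strata with the dyadic cubes of side $2^{-l}$ in $[-l,l)^k$ and with the complement of that box. If $l=l_n\to\infty$ slowly enough, the assumption holds by martingale convergence.

For a partition $\mathcal C$ and observed values $U_i$, define the post-stratified contrast
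$$\mathrm{PS}(\mathcal C,U)=\sum_{j\in\mathcal C}\frac{N_j}{n}(\bar U_{1j}-\bar U_{0j}).$$
Here $N_j$ counts the units in cell $j$, and $\bar U_{aj}$ is their mean in arm $a$, taken to be zero if that group is empty. Let $\mathcal C_S$ be the partition into strata, and let $\psi_h$ clip its argument to $[-h,h]$. Split each outcome into $\tilde Y_i=\psi_{K_n}(Y_i)$ and $R_i=Y_i-\tilde Y_i$, and set
$$\hat h=\sup\Big\{h\ge1:\ \sum_i\min(R_i^2,h^2)\le n\Big\}\in[1,\infty].$$
The estimator is
$$\hat\beta_n^*=\mathrm{PS}(\mathcal C_n,\tilde Y)+\mathrm{PS}(\mathcal C_S,\psi_{\hat h}(R)).\tag{4.1}$$
Let $\hat\mu_a(z)$ be the mean of $\tilde Y$ in arm $a$ of the cell containing $z$. We estimate $V$ by
$$\hat V_n=\mathbb P_n\big[w_A^2(\tilde Y-\hat\mu_A)^2\big]+\mathbb P_n\big[\{\hat\mu_1-\hat\mu_0-\mathbb P_n(\hat\mu_1-\hat\mu_0)\}^2\big].$$

**Theorem 4.1.** *Let $T_n=o(n)$, let Assumptions 2.3 and 4.1 hold, and fix a covariate law $G_0$. The following are equivalent.*

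*(i) The design is balanced at speed $T$ under $G_0$.*

*(ii) Some estimator is $T$-efficient at every $Q_0\in\mathbf Q$ with covariate law $G_0$.*

*(iii) The estimator $\hat\beta_n^*$ is $T$-efficient at every such $Q_0$.*

*Under (i), for every such $Q_0$, every speed $t=O(T)$, and all $Q_n\in\mathbf Q$ with $d(Q_n,Q_0)=O(t_n/n)$,*
$$\frac{\sqrt n\,r_n(\hat\beta_n^*,Q_n,t_n)}{\zeta(t_n)}\to\sqrt{V(Q_0)}.\tag{4.2}$$
*If $t_n$ is bounded, then $\sqrt n\{\hat\beta_n^*-\beta(Q_n)\}$ converges in law to $\mathcal N(0,V(Q_0))$. For bounded or unbounded $t_n$, if $V(Q_0)>0$, then*
$$P_{n,Q_n}\Big(|\hat\beta_n^*-\beta(Q_n)|>\zeta(t_n)\sqrt{\hat V_n/n}\Big)=e^{-t_n(1+o(1))}.\tag{4.3}$$

Applying (4.2) along arbitrary sequences $t_n\in[1,T_n]$ gives the following.

**Corollary 4.2.** *Consider SSRA, SPBR, a small-block design, or a rerandomized version of one of these as in Example 2.3. Under Assumption 4.1, for every $Q\in\mathbf Q$,*
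$$\sup_{1\le t\le T_n}\left|\frac{\sqrt n\,r_n(\hat\beta_n^*,Q,t)}{\zeta(t)}-\sqrt{V(Q)}\right|\to0.$$

The two terms in (4.1) have separate roles. The first agrees, outside a negligible event, with the average of the efficient influence function for the clipped outcomes. No sample splitting is used, since a design that reads all covariates can make the folds dependent. The second term removes the clipping bias. It needs no covariate adjustment because the variance of $R$ tends to zero. The cap $\hat h$ is infinite with probability tending to one, and acts only on the rare samples that would spoil the tails.

**Remark 4.1.** Take $\xi$ independent of $Z$, and set
$$Y(1)=\pi_1\xi,\qquad Y(0)=-\pi_0\xi.\tag{4.4}$$
Then $\beta=\mathbb E\xi$ and $V=\operatorname{Var}\xi$. Under every design, the AIPW estimator with the true regression functions is the sample mean of $\xi$. If $\Pr(\xi>y)=y^{-3}$ for $y\ge1$, its error exceeds $1$ with probability at least $(3n)^{-3}$. At $t=4\log n$ its radius is therefore eventually at least $1$, while the efficient radius is of order $\sqrt{\log n/n}$.

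The range in Theorem 4.1 is the largest possible, and the estimator must depend on it.

**Proposition 4.3.** *The following hold under every design.*

*(a) For every $c>0$ and every estimator, there is a $Q$ with bounded outcomes such that $\limsup_n\sqrt n\,r_n(\hat\beta_n,Q,cn)/\zeta(cn)>\sqrt{V(Q)}$.*

*(b) No estimator is $T$-efficient at every $Q\in\mathbf Q$ for all speeds $T_n=o(n)$ at once.*

At speed $n$ the appropriate target is the bound in Theorem 3.1(b). The characterization takes the same form, and now applies to every design, without Assumption 2.3.

**Theorem 4.4.** *Fix any design and any covariate law $G_0$. The following are equivalent.*

*(i) The design is balanced at speed $n$ under $G_0$.*

*(ii) Some estimator has $\Delta(\hat\beta;Q,\lambda)\le0$ for all $\lambda\ne0$ and all $Q\in\mathbf Q_{\exp}$ with covariate law $G_0$ and $V(Q)>0$.*

*(iii) The estimator $\hat\beta_{n,\rm HT}$ has this property.*

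Under matched pairs, therefore, $\hat\beta_{n,\rm HT}$ attains the exponent $I_Q(\lambda)$ exactly, with no smoothness assumption. By Example 2.1, no estimator attains it throughout the model under a stratum-based design, if covariates vary within strata.

## 5 The cost of coarse designs

We now measure how far stratum-based designs fall short. Put
$$\omega=\frac{\sigma_1^2}{\pi_1^2}-\frac{\sigma_0^2}{\pi_0^2},\qquad \Omega_{\rm SSRA}=\mathbb E[\pi_0\pi_1\omega^2],\qquad \Omega_{\rm SPBR}=\mathbb E[\pi_0\pi_1\operatorname{Var}(\omega\mid S)].$$
An estimator can be tailored to a single population, so the lower bound involves two. We use $Q_\lambda$ and $Q_{-\lambda}$, with the threshold at $\beta(Q)$ in both cases. For the upper bound we use $\hat\beta_{n,\rm PS}=\mathrm{PS}(\mathcal C_n,Y)$, where $\mathcal C_n$ satisfies Assumption 4.1 with $T_n=1$.

**Theorem 5.1.** *Let $|Y(a)|\le B$ under $Q$, and let $V(Q)>0$. There are $C,\lambda_0>0$, depending only on $B$ and $\underline\pi$, such that the following hold for $0<|\lambda|\le\lambda_0$.*

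*(a) Consider a stratum-based design that is balanced at speed $1$ under the covariate law of $Q$. Every estimator satisfies*
$$\max\{\Delta(\hat\beta;Q_\lambda,-\lambda),\ \Delta(\hat\beta;Q_{-\lambda},\lambda)\}\ge\frac{\lambda^4}{8}\Omega-C|\lambda|^5\tag{5.1}$$
*with $\Omega=\Omega_{\rm SPBR}$. Under SSRA this holds with $\Omega=\Omega_{\rm SSRA}$.*

*(b) Under SPBR and under SSRA, with the corresponding $\Omega$,*
$$\Delta(\hat\beta_{\rm PS};Q,\lambda)\le\frac{\lambda^4}{8}\Omega+C|\lambda|^5.$$

Since $dQ_{\pm\lambda}^a/dQ^a=1+O(\lambda)$ uniformly, we have $\Omega(Q_{\pm\lambda})=\Omega(Q)+O(\lambda)$. Part (b), applied at $Q_{\pm\lambda}$, therefore matches (5.1). In terms of the error size $\varepsilon=|\lambda|V+O(\lambda^2)$, the optimal shortfall is
$$\frac{\Omega}{8V^4}\,\varepsilon^4+O(\varepsilon^5).$$
It is attained by an estimator that depends on neither $Q$ nor $\varepsilon$. To this order SPBR is optimal in Rafi's class. It strictly improves on SSRA unless $\mathbb E[\omega\mid S]=0$, and a design balanced at speed $n$ strictly improves on SPBR unless $\omega$ is a function of $S$.

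The function $-\omega$ is the derivative of $\sigma_1^2/p+\sigma_0^2/(1-p)$ at $p=\pi$. Adjustment corrects an imbalance in conditional means. It cannot restore the information lost when too few units of some type enter the arm in which they are most needed. The loss is thus reduced by stratifying on $\omega$, which depends on the conditional variances.

As an illustration, take one stratum, $\pi=1/2$, $Z\sim\mathrm{Bernoulli}(1/2)$, $Y(0)=0$ and $Y(1)=Z\xi$, where $\xi$ is an independent symmetric sign. Then $V=1$, $\omega=4Z$, and
$$\Lambda_Q(\lambda)=\log\frac{1+\sqrt{\cosh2\lambda}}{2}=\frac{\lambda^2}{2}-\frac{5\lambda^4}{24}+O(\lambda^6).$$
Theorems 4.4 and 5.1 guarantee the following exponents for an error of size $\varepsilon$, up to $O(\varepsilon^5)$.

| Design | Variance bound | Shortfall | Exponent |
|---|---|---|---|
| SSRA | $1$ | $\varepsilon^4/4$ | $\varepsilon^2/2-\varepsilon^4/24$ |
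| SPBR | $1$ | $\varepsilon^4/8$ | $\varepsilon^2/2+2\varepsilon^4/24$ |
| Matched pairs | $1$ | $0$ | $\varepsilon^2/2+5\varepsilon^4/24$ |

## 6 Conclusion

The efficiency bound for the ATE under CAR governs all error probabilities $e^{-o(n)}$, and two moments suffice to attain it over any prescribed such range. At exponentially small probabilities an explicit rate function takes its place, and designs with the same variance bound can perform differently. In both regimes attainability is decided by the probability of a fixed covariate imbalance.

The results are asymptotic at a given population or in shrinking neighborhoods of it, and (4.3) is a statement on the logarithmic scale. We have not shown that Assumption 2.3 is necessary, and we have not treated designs that respond to past outcomes.

# Appendix

Constants $C$ do not depend on $n$ and may change from line to line.

## A Proofs of the theorems

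### A.1 Proof of Theorem 3.1

**(a)** We may assume $V=V(Q_0)>0$. Take bounded $g(z)$ and $h_a(y,z)$ with $\mathbb Eg=0$ and $\mathbb E[h_a(Y(a),Z)\mid Z]=0$. For small $\theta$, the densities $1+\theta(g+h_a)$ with respect to $Q_0^a$ define a law $F_\theta\in\mathbf Q$. It satisfies $d(F_\theta,Q_0)\le C\theta^2$ and $\beta(F_\theta)=\beta(Q_0)+\theta\dot\beta$, where
$$\dot\beta=\mathbb E[\tau g+Y(1)h_1-Y(0)h_0].$$
Put $v_a=\mathbb E[h_a^2\mid Z]$ and $\mathcal I=\mathbb E[g^2+\pi_1v_1+\pi_0v_0]$. As $g\to\tau-\beta(Q_0)$ and $h_a\to w_a(Y(a)-m_a)$ in $L_2$, both $\dot\beta$ and $\mathcal I$ tend to $V$. It therefore suffices to prove the lower bound $\dot\beta/\sqrt{\mathcal I}$ when $\dot\beta>0$.

Let $s_i=g(Z_i)+h_{A_i}(Y_i,Z_i)$. By Lemma 3.1 the log likelihood ratio of $F_\theta$ to $Q_0$ is
$$\theta\sum_is_i-\frac{\theta^2}{2}\sum_is_i^2+O(n|\theta|^3).\tag{A.1}$$
Given $(\mathbf A,\mathbf Z)$, the variables $h_{A_i}(Y_i,Z_i)$ are independent, bounded and centered. Their average conditional variance is $\mathbb P_n(\pi_1v_1+\pi_0v_0)+D_n(v_1-v_0)$, which tends in probability to $\mathcal I-\mathbb Eg^2$. Hence $n^{-1}\sum s_i^2\to\mathcal I$ in probability. The conditional characteristic function of $n^{-1/2}\sum h_{A_i}$ converges in probability to that of $\mathcal N(0,\mathcal I-\mathbb Eg^2)$. Together with the central limit theorem for $g(Z_i)$, this gives $n^{-1/2}\sum s_i\Rightarrow\mathcal N(0,\mathcal I)$.

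Suppose $t_n\to t_\infty<\infty$. The path is locally asymptotically normal with information $\mathcal I$. The local asymptotic minimax theorem (van der Vaart and Wellner 1996, Theorem 3.11.5), with loss $1\{|x|>y\}$, gives
$$\sup_{\mathcal U\text{ finite}}\liminf_n\max_{u\in \mathcal U}P_{n,F_{u/\sqrt n}}\big(\sqrt n|\hat\beta_n-\beta(F_{u/\sqrt n})|>y\big)\ge2\bar\Phi(y\sqrt{\mathcal I}/\dot\beta).$$
The right side exceeds $e^{-t_\infty}$ whenever $y<\zeta(t_\infty)\dot\beta/\sqrt{\mathcal I}$, which proves the bound.

Suppose $t_n\to\infty$. Let $\theta=u\sqrt{t_n/n}$ with $0<u<\sqrt{2/\mathcal I}$. Under $Q_0$, (A.1) at $\pm\theta$ equals $-t_n\{u^2\mathcal I/2+o_p(1)\}$. One of the two events $\{\pm(\hat\beta_n-\beta(Q_0))\le0\}$ has probability at least $1/2$ under $Q_0$. For large $n$, its probability under the corresponding $F_{\pm\theta}$ exceeds $e^{-t_n}$. The radius at that law is thus at least $\theta\dot\beta$. Multiply by $\sqrt n/\zeta(t_n)$ and let $u\uparrow\sqrt{2/\mathcal I}$.

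**(b)** The Horvitz–Thompson estimator is consistent on $\mathbf Q_{\exp}$. Indeed,
$$\hat\beta_{n,\rm HT}=\mathbb P_n[w_A(Y-m_A)]+\mathbb P_n\tau+D_n(w_1m_1-w_0m_0),$$
where the first term has second moment $O(1/n)$ and the last is $o_p(1)$ by Lemma 2.1(a).

Take $\lambda'$ of the same sign as $\lambda$, with $|\lambda'|>|\lambda|$. Under $Q_{\lambda'}$, the event $\{\lambda\hat\beta_n\ge\lambda\Lambda_Q'(\lambda)\}$ has probability tending to one, because $\Lambda_Q'$ is strictly increasing. Under the same law, (3.1) at $\lambda'$ tends in probability to $I_Q(\lambda')$. So the event has probability at least $\exp\{-nI_Q(\lambda')-o(n)\}$ under $Q$. Let $\lambda'\to\lambda$. ∎

### A.2 Proof of Theorem 4.1: sufficiency

Assume (i), and fix $Q_0$, $t$ and $Q_n$ as in the statement. Since $Q_n$ is arbitrary, (4.2) implies (iii), and (iii) implies (ii). Write $K=K_n$, $t=t_n$, $V=V(Q_0)$ and $\epsilon=\sqrt{t/n}$. Then $K^3\epsilon\to0$.

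Discard strata of $G_0$-probability zero, and put $\hat\pi_a(s)=N_{as}/N_s$. Hoeffding's inequality and Lemmas 2.1(b) and 3.1 give, under both $Q_0$ and $Q_n$,
$$N_s/n=G_0(S=s)+o_t(1),\qquad \hat\pi_a(s)=\pi_a(s)+o_t(1).\tag{A.2}$$
Thus all $\hat\pi_a(s)\ge\underline\pi/2$ outside a negligible event. We write $\mathbb E_0$ and $\mathbb E_n$ for expectations under $Q_0$ and $Q_n$. For a function $\phi$ of $(Y(a),Z)$, the Cauchy–Schwarz inequality gives
$$|\mathbb E_n\phi-\mathbb E_0\phi|\le C\epsilon\,(\mathbb E_0\phi^2)^{1/2}.\tag{A.3}$$

**Step 1: the second term of (4.1).** Let $R(a)=Y(a)-\psi_K(Y(a))$ and $v_n=\sum_a\mathbb E_0R(a)^2$, so that $v_n\to0$. We first work under $Q_0$. Fix $H>0$ and put $h=H/\epsilon$.

The variables $\xi_i=\min\{1,(R_i(0)^2+R_i(1)^2)/h^2\}$ are i.i.d. in $[0,1]$ with mean at most $v_n/h^2$. If $\hat h<h$, their sum exceeds $n/h^2=t/H^2$. For every $L>0$, Chernoff's bound gives
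$$\Pr(\hat h<h)\le\exp\{(e^Lv_n-L)\,t/H^2\}.$$
So $\{\hat h<h\}$ is negligible. If $\hat h\ge h$, then $|\psi_{\hat h}(r)-\psi_h(r)|\le\min(r^2,\hat h^2)/h$ for all $r$. By the definition of $\hat h$, outside a negligible event,
$$\big|\mathrm{PS}(\mathcal C_S,\psi_{\hat h}(R))-\mathrm{PS}(\mathcal C_S,\psi_h(R))\big|\le\frac{2\epsilon}{H\underline\pi}.\tag{A.4}$$

Let $\rho_a(s)=\mathbb E_0[\psi_h(R(a))\mid S=s]$, which tends to zero. When all $N_{as}>0$, the difference between $\mathrm{PS}(\mathcal C_S,\psi_h(R))$ and $\mathbb E_0[\rho_1(S)-\rho_0(S)]$ is
$$\sum_{a,s}\frac{2a-1}{\hat\pi_a(s)}\,\mathbb P_n\big[1\{A=a,S=s\}\{\psi_h(R)-\rho_a(s)\}\big]+(\mathbb P_n-\mathbb E_0)[\rho_1(S)-\rho_0(S)].$$
Each average in the sum is $o_t(\epsilon)$ by Lemma C.1(c). The last term is $o_t(\epsilon)$ by Hoeffding's inequality. Also $|\mathbb E_0[R(a)-\psi_h(R(a))]|\le v_n/h=o(\epsilon)$.

Since $H$ in (A.4) is arbitrary, the second term of (4.1) equals $\mathbb E_0[R(1)-R(0)]+o_t(\epsilon)$ under $Q_0$. By Lemma 3.1 and (A.3), under $Q_n$,
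$$\mathrm{PS}(\mathcal C_S,\psi_{\hat h}(R))=\mathbb E_n[R(1)-R(0)]+o_t(\epsilon).\tag{A.5}$$
From now on probabilities are computed under $Q_n$.

**Step 2: population approximations.** Let $\tilde Y(a)=\psi_K(Y(a))$, and define
$$\tilde m_a=\mathbb E_n[\tilde Y(a)\mid Z],\qquad \mu_a=\mathbb E_n[\tilde Y(a)\mid\mathcal C_n],\qquad \mu_a^0=\mathbb E_0[\tilde Y(a)\mid\mathcal C_n],$$
all with values in $[-K,K]$. Let $\tilde\sigma_a^2$ be the variance of $\tilde Y(a)$ given $Z$ under $Q_n$, and let $\tilde\tau=\tilde m_1-\tilde m_0$.

In $L_2(Q_0)$ we have $\tilde Y(a)\to Y(a)$. By Assumption 4.1, also $\mu_a^0\to\mathbb E_0[Y(a)\mid Z]$. Using (A.3) and $K^2\epsilon\to0$,
$$\begin{aligned}\mathbb E_n(\tilde m_a-\mu_a^0)^2&=\mathbb E_n(\tilde Y(a)-\mu_a^0)^2-\mathbb E_n(\tilde Y(a)-\tilde m_a)^2\\&=\mathbb E_0(\tilde Y(a)-\mu_a^0)^2-\mathbb E_0(\tilde Y(a)-\tilde m_a)^2+o(1)\\&\le\mathbb E_0(\tilde Y(a)-\mu_a^0)^2-\mathbb E_0\operatorname{Var}_0(\tilde Y(a)\mid Z)+o(1)\to0.\end{aligned}$$
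Since $\mu_a$ is the projection of $\tilde m_a$ onto functions constant on cells, it follows that
$$\mathbb E_n(\tilde m_a-\mu_a)^2\to0.\tag{A.6}$$

For a pair $g=(g_0,g_1)$ of functions of $z$, put
$$\mathcal V_Q(g)=\sum_a\mathbb E_Q[(\tilde Y(a)-g_a)^2/\pi_a]+\operatorname{Var}_Q(g_1-g_0).$$
Then $\mathcal V_{Q_0}(\mu^0)\to V$, and so $\mathcal V_{Q_n}(\mu^0)\to V$ by (A.3). The map $g\mapsto\mathcal V_{Q_n}(g)^{1/2}$ is Lipschitz in $L_2(Q_n)$, with a constant depending only on $\underline\pi$. Hence
$$\mathcal V_{Q_n}(\mu)\to V,\qquad \mathcal V_{Q_n}(\tilde m)=\sum_a\mathbb E_n[\tilde\sigma_a^2/\pi_a]+\operatorname{Var}_n\tilde\tau\to V.\tag{A.7}$$

**Step 3: linearizing the first term of (4.1).** Let $j$ be a cell in stratum $s$. Let $p_j$ be its probability, $q_j$ its probability given $S=s$, and $N_{aj}$ its number of units in arm $a$. Let $\delta_{aj}$ be the value of $\hat\mu_a-\mu_a$ on $j$. Then $|\delta_{aj}|\le2K$, and $N_{aj}\delta_{aj}$ is the sum of $\tilde Y_i-\mu_a(Z_i)$ over those units.

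Put $x=t\sqrt K$ and $e_j=\sqrt{np_jx}+x$. Bernstein's inequality gives the first of the following bounds, and Lemma C.1(b) gives the other two:
$$|N_j-np_j|\le Ce_j,\qquad |N_{aj}-q_jN_{as}|\le Ce_j,\qquad |N_{aj}\delta_{aj}|\le CKe_j.$$
They hold for all $a,j$ outside an event of probability at most $CKe^{-t\sqrt K}$, which is negligible. Summing the second over $a$ gives $|N_j-q_jN_s|\le Ce_j$. Hence $|N_{aj}-\hat\pi_a(s)N_j|\le Ce_j$.

We claim that when these bounds hold and $\hat\pi_a(s)\ge\underline\pi/2$,
$$\big|\{N_j-N_{aj}/\hat\pi_a(s)\}\,\delta_{aj}\big|\le CKx,\qquad N_j\delta_{aj}^2\le CK^2x.\tag{A.8}$$
Fix a large constant $C'$. If $np_j\le C'x$, then $e_j$ and $N_j$ are at most $Cx$, and (A.8) follows from $|\delta_{aj}|\le2K$. If $np_j>C'x$, then $e_j\le2\sqrt{np_jx}$, $N_j\le2np_j$ and $N_{aj}\ge\underline\pi np_j/4$. Thus $|\delta_{aj}|\le CK\sqrt{x/(np_j)}$, and (A.8) follows again.

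Summing the first bound in (A.8) over at most $K$ cells gives, outside a negligible event,
$$\mathrm{PS}(\mathcal C_n,\tilde Y)=\mathbb P_n(\mu_1-\mu_0)+\sum_{a,s}\frac{2a-1}{\hat\pi_a(s)}M_{as}+O(K^{5/2}\epsilon^2),$$
where $M_{as}=\mathbb P_n[1\{A=a,S=s\}(\tilde Y-\mu_a)]$. The remainder is $o(\epsilon)$.

By (A.7) and Lemma C.1(b), for each $L>0$ we have $|M_{as}|\le C(\sqrt L\epsilon+KL\epsilon^2)$ except with probability $2\kappa e^{-Lt}$. With (A.2), this shows that replacing $\hat\pi_a$ by $\pi_a$ costs $o_t(\epsilon)$. We obtain $\mathbb P_n[w_A(\tilde Y-\mu_A)+\mu_1-\mu_0]$.

Replacing $\mu$ by $\tilde m$ in this average changes it by $-\mathbb P_nf_A$, where
$$f_a=w_a(\tilde m_a-\mu_a)-(\tilde m_1-\mu_1)+(\tilde m_0-\mu_0).$$
These functions are centered within strata and bounded by $CK$. By (A.6) and Lemma C.1(c), $\mathbb P_nf_A=o_t(\epsilon)$. Adding (A.5) yields
$$\hat\beta_n^*-\beta(Q_n)=\mathbb P_n\varphi_n+o_t(\epsilon),\qquad \varphi_n=w_A(\tilde Y-\tilde m_A)+\tilde\tau-\mathbb E_n\tilde\tau.\tag{A.9}$$

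**Step 4: the generating function of the linear term.** Fix $\lambda\in\mathbb R$ and put $u=\lambda\epsilon$. We show that
$$t^{-1}\log\mathbb E_n\exp\{un\mathbb P_n\varphi_n\}\to\lambda^2V/2.\tag{A.10}$$
A centered variable $X$ with $|X|\le b\le1$ satisfies $\log\mathbb Ee^X=(1+O(b))\mathbb EX^2/2$. Since $uK\to0$,
$$\tilde\gamma_a(z):=\log\mathbb E_n\big[e^{uw_a(\tilde Y(a)-\tilde m_a)}\mid Z=z\big]=(1+o(1))\,u^2w_a^2\tilde\sigma_a^2(z)/2$$
uniformly in $z$. Thus $\tilde\gamma_a\ge0$, $\sup\tilde\gamma_a\to0$ and $\mathbb E_n\tilde\gamma_a=O(\epsilon^2)$. In particular $\mathbb E_n\tilde\gamma_a^2=o(\epsilon^2)$.

Conditioning on $(\mathbf A,\mathbf Z)$ shows that the expectation in (A.10) equals $\mathbb E_ne^{\Xi+\Theta}$, where
$$\Xi=n\mathbb P_n[u(\tilde\tau-\mathbb E_n\tilde\tau)+\pi_1\tilde\gamma_1+\pi_0\tilde\gamma_0],\qquad \Theta=nD_n(\tilde\gamma_1-\tilde\gamma_0).$$
The summands of $\Xi$ are i.i.d. and tend to zero uniformly. So for each $p>0$,
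$$t^{-1}\log\mathbb E_ne^{p\Xi}=\frac{\lambda^2}{2}\Big\{p^2\operatorname{Var}_n\tilde\tau+p\sum_a\mathbb E_n[\tilde\sigma_a^2/\pi_a]\Big\}+o(1).\tag{A.11}$$

Next we show that, for every real $q$,
$$\limsup_n t^{-1}\log\mathbb E_ne^{q\Theta}\le0.\tag{A.12}$$
Write $\Theta=\Theta_1+\Theta_2$, where $\Theta_1=nD_n(\mathbb E_n[\tilde\gamma_1-\tilde\gamma_0\mid S])$. By Cauchy–Schwarz it suffices to prove (A.12) for each part.

The stratum means in $\Theta_1$ are $O(\epsilon^2)$. So $|\Theta_1|\le Ct$, and $\Theta_1=o_t(t)$ by (A.2). Hence $\mathbb E_ne^{q\Theta_1}\le e^{\eta t}+o(1)$ for every $\eta>0$. For $\Theta_2$ and any $L\ge1$, Jensen's inequality and Assumption 2.3 give
$$\mathbb E_ne^{q\Theta_2}\le(\mathbb E_ne^{Lq\Theta_2})^{1/L}\le\kappa^{1/L}e^{o(t)}.$$
Since $t\ge1$, and $\eta$ and $L$ are arbitrary, (A.12) follows.

For $p,q>1$ with $1/p+1/q=1$, Hölder's inequality gives
$$\mathbb E_ne^{\Xi+\Theta}\le(\mathbb E_ne^{p\Xi})^{1/p}(\mathbb E_ne^{q\Theta})^{1/q},\qquad \mathbb E_ne^{\Xi/p}\le(\mathbb E_ne^{\Xi+\Theta})^{1/p}(\mathbb E_ne^{-q\Theta/p})^{1/q}.$$
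Apply (A.11), (A.12) and (A.7), and let $p\downarrow1$. This proves (A.10).

**Step 5: quantiles.** It suffices to consider subsequences on which $t$ has a limit in $[1,\infty]$. If the limit is finite, (A.10) and the continuity theorem for moment generating functions give $\sqrt n\,\mathbb P_n\varphi_n\Rightarrow\mathcal N(0,V)$. With (A.9), this gives the normal limit and (4.2).

If $t\to\infty$, we use the Gärtner–Ellis theorem (Dembo and Zeitouni 1998, Theorem 2.3.6). If $t^{-1}\log\mathbb Ee^{\lambda tX_n}\to\lambda^2V/2$ for all $\lambda$, it gives $t^{-1}\log\Pr(|X_n|>y)\to-y^2/(2V)$ for $y>0$. The limit is $-\infty$ if $V=0$. Take $X_n=\mathbb P_n\varphi_n/\epsilon$. The remainder in (A.9) does not affect the limit, so
$$t^{-1}\log P_{n,Q_n}(|\hat\beta_n^*-\beta(Q_n)|>y\epsilon)\to-y^2/(2V).\tag{A.13}$$
Hence $r_n/\epsilon\to\sqrt{2V}$, which is (4.2).

**Step 6: the variance estimator.** The second bound in (A.8) gives $\mathbb P_n(\hat\mu_a-\mu_a)^2\le CK^{7/2}\epsilon^2\to0$ outside a negligible event. Replacing $\hat\mu$ by $\mu$ therefore changes $\hat V_n^{1/2}$ by $o_t(1)$.

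After this replacement, center each function $w_a^2(\tilde Y(a)-\mu_a)^2$ within strata. These functions are bounded by $CK^2$. By Lemma C.1(b) with $x=t\sqrt K$, the centered average is $O(K^{9/4}\epsilon)=o(1)$ outside a negligible event. The stratum means are bounded by (A.7). By (A.2) they contribute $\sum_a\mathbb E_n[(\tilde Y(a)-\mu_a)^2/\pi_a]+o_t(1)$.

Hoeffding's inequality with the same $x$ shows that the sample variance of $\mu_1-\mu_0$ is within $o_t(1)$ of its population variance. Thus $\hat V_n=V+o_t(1)$ by (A.7). Together with the normal limit or (A.13), this proves (4.3). ∎

### A.3 Proof of Theorem 4.1: necessity

Suppose that the design is not balanced at speed $T$ under $G_0$. After rescaling and possibly changing sign, there are $f$ with $|f|\le1$, $\eta\in(0,1)$ and $C_0<\infty$ such that, along a subsequence,
$$\Pr(D_n(f)\le-\eta)\ge e^{-C_0T_n}.$$
We construct a population for which this imbalance is a loss of information. Put $\rho=\pi+\pi_0\pi_1f\in(0,1)$. Let $F_\theta$ have $Z\sim G_0$ and
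$$Y(1)\mid Z\sim\mathcal N(\theta\rho,\ \pi_1\rho),\qquad Y(0)\mid Z\sim\mathcal N(-\theta(1-\rho),\ \pi_0(1-\rho)).$$
Direct calculation gives
$$\beta(F_\theta)=\theta,\qquad V(F_\theta)=1,\qquad \Lambda_{F_\theta}(\lambda)=\lambda\theta+\lambda^2/2,\qquad d(F_\theta,F_0)\le2(e^{2\theta^2}-1).$$

The law of $(\mathbf A,\mathbf Z)$ does not depend on $\theta$. Given $(\mathbf A,\mathbf Z)$, the outcomes form a Gaussian shift experiment with information
$$\sum_i\Big\{A_i\frac{\rho}{\pi_1}(Z_i)+(1-A_i)\frac{1-\rho}{\pi_0}(Z_i)\Big\}=n\{1+D_n(f)\}.$$
The Neyman–Pearson lemma, applied conditionally, shows that for every estimator and $\theta>0$, along the subsequence,
$$\max_\pm P_{n,F_{\pm\theta}}(\pm\hat\beta_n\le0)\ge\mathbb E\,\bar\Phi\big(\theta\sqrt{n\{1+D_n(f)\}}\big)\ge e^{-C_0T_n}\bar\Phi\big(\theta\sqrt{n(1-\eta)}\big).\tag{A.14}$$

Choose $L\ge1$ so large that $C_0<\eta L/4$ and
$$\log\bar\Phi\big(\sqrt{1-\eta/2}\,\zeta(t)\big)\ge-(1-\eta/4)t\quad\text{for all }t\ge L.$$
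Set $t_n=LT_n$ and $\theta=(1+\eta/4)\zeta(t_n)/\sqrt n$. Since $(1+\eta/4)^2(1-\eta)\le1-\eta/2$, the right side of (A.14) exceeds $e^{-t_n}$. The radius at one of $F_{\pm\theta}$ is therefore at least $\theta$. As $d(F_{\pm\theta},F_0)=O(t_n/n)$, no estimator is $T$-efficient at $F_0$. So (ii) implies (i). ∎

### A.4 Proof of Proposition 4.3

We use the populations (4.4). Under every design, $w_{A_i}Y_i=\xi_i$, and the likelihood ratios are those of the i.i.d. sample $\xi_1,\dots,\xi_n$.

**(a)** Let $F_\theta$ give $\xi$ the values $\pm1$ with mean $\theta$, so that $V(F_\theta)=1-\theta^2$. Take $\theta>0$ with $1-\theta^2>e^{-2c}$. Under $F_0$, the log likelihood ratios of $F_{\pm\theta}$, divided by $n$, tend in probability to $\frac12\log(1-\theta^2)>-c$.

One of the events $\{\pm\hat\beta_n\le0\}$ has probability at least $1/2$ under $F_0$ for infinitely many $n$. At the corresponding law $F_{\pm\theta}$ we get $r_n\ge\theta$ infinitely often, so the limit superior in (a) is at least $\theta/\sqrt{2c}$. As $1-\theta^2\downarrow e^{-2c}$,
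$$\frac{\theta^2}{2c(1-\theta^2)}\to\frac{e^{2c}-1}{2c}>1.$$
A suitable $\theta$ therefore gives the claim.

**(b)** The perturbation follows Bahadur and Savage (1956). An estimator with the stated property is consistent on $\mathbf Q$. Let $\xi$ have the law $F$ with $\Pr(\xi>y)=y^{-3}$ for $y\ge1$. For large $y$, put
$$F'=(1-4/y)F+(4/y)F(\cdot\mid\xi>y).$$
The mean of $F'$ exceeds that of $F$ by $6-6/y>2$. By convexity, $\mathrm{KL}(F'\|F)\le12y^{-1}\log y$.

Let $p_n$ be the probability under $F$ of an error larger than $1$. Consistency at $F'$ and a change of measure give $\liminf n^{-1}\log p_n\ge-\mathrm{KL}(F'\|F)$. Letting $y\to\infty$ shows that $t_n=1-\log p_n$ is $o(n)$. At this speed $r_n\ge1$, whereas $\zeta(t_n)/\sqrt n\to0$. This is a contradiction. ∎

### A.5 Proof of Theorem 4.4

Assume (i), and let $\eta>0$. On the event where $\lambda\hat\beta_{n,\rm HT}\ge\lambda\Lambda_Q'(\lambda)$ and $|D_n(f_\lambda)|\le\eta$, the likelihood ratio in (3.1) is at least $e^{n(I_Q(\lambda)-\eta)}$. Markov's inequality gives
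$$P_{n,Q}\big(\lambda\hat\beta_{n,\rm HT}\ge\lambda\Lambda_Q'(\lambda)\big)\le e^{-n(I_Q(\lambda)-\eta)}+\Pr(|D_n(f_\lambda)|>\eta).$$
The last event is negligible at speed $n$ by Lemmas 2.1(a) and 3.2. Letting $\eta\downarrow0$ proves (iii), which implies (ii).

If (i) fails, the construction in Section A.3 gives (A.14) with $T_n=n$. For fixed $\theta>0$ we have $\Lambda_{F_{\pm\theta}}'(\mp\theta)=0$ and $I_{F_{\pm\theta}}(\mp\theta)=\theta^2/2$. So every estimator satisfies
$$\max_\pm\Delta(\hat\beta;F_{\pm\theta},\mp\theta)\ge\eta\theta^2/2-C_0.$$
This is positive for large $\theta$, so (ii) fails. ∎

### A.6 Proof of Theorem 5.1

All terms $O(|\lambda|^r)$ below are uniform, with constants depending only on $B$ and $\underline\pi$. Put $\bar\omega=0$ for the statements with $\Omega_{\rm SSRA}$, and $\bar\omega=\mathbb E[\omega\mid S]$ otherwise. With $\nu=\omega-\bar\omega$, in both cases
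$$\Omega=\mathbb E[\pi_0\pi_1\nu^2]=\mathbb E[\pi_0\pi_1\nu\omega].$$

**(a)** Put $x(a,z)=-\lambda^2(a-\pi)\nu(z)/2$, so that $|x|\le1/2$ for small $\lambda_0$. Define $\tilde P_n$ by
$$d\tilde P_n/dP_{n,Q}=\prod_i\{1+x(A_i,Z_i)\}.$$
Under SSRA the factors are i.i.d. with mean one. Under a general stratum-based design with $\bar\omega=\mathbb E[\omega\mid S]$, they are independent with mean one given $(\mathbf A,\mathbf S)$. In that case $\tilde P_n$ preserves the law of $(\mathbf A,\mathbf S)$ and the conditional independence of the units.

In either case $\tilde P_n$ is a probability measure. For bounded $\phi(y,a,z)$, the law of large numbers and the convergence of $N_{as}/n$ give
$$\mathbb P_n\phi\to\mathbb E[\phi\cdot(1+x)]\quad\text{in }\tilde P_n\text{-probability},\tag{A.15}$$
where $\mathbb E$ refers to one SSRA observation from $Q$. As $\mathbb Ex=0$,
$$\frac1n\log\frac{d\tilde P_n}{dP_{n,Q}}\to\mathbb E[(1+x)\log(1+x)]=\frac{\lambda^4}{8}\Omega+O(\lambda^6).\tag{A.16}$$

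Write $\beta=\beta(Q)$. By Lemma 3.2, $I_\pm:=I_{Q_{\pm\lambda}}(\mp\lambda)=\Lambda_Q(\pm\lambda)\mp\lambda\beta$, and
$$\frac1n\log\frac{dP_{n,Q_{\pm\lambda}}}{dP_{n,Q}}=\mathbb P_n\phi_\pm-I_\pm,\qquad \phi_\pm=\pm\lambda(w_AY-\beta)-(A-\pi)f_{\pm\lambda}(Z).$$
We have $\mathbb E\phi_\pm=0$. Moreover,
$$f_{\pm\lambda}=\pm\lambda(w_1m_1-w_0m_0)+\lambda^2\omega/2+O(|\lambda|^3),\qquad \mathbb E[(A-\pi)w_AY\mid Z]=\pi_0\pi_1(w_1m_1-w_0m_0).$$
The terms linear in $\lambda$ cancel, leaving $\mathbb E[(A-\pi)\phi_\pm\mid Z]=-\pi_0\pi_1\lambda^2\omega/2+O(|\lambda|^3)$. So $\mathbb E[\phi_\pm x]=\lambda^4\Omega/4+O(|\lambda|^5)$ for both signs. By (A.15) and (A.16), in $\tilde P_n$-probability,
$$\frac1n\log\frac{dP_{n,Q_{\pm\lambda}}}{d\tilde P_n}\to-I_\pm+\frac{\lambda^4}{8}\Omega+O(|\lambda|^5).$$
One of the events $\{\mp\lambda(\hat\beta_n-\beta)\ge0\}$ has $\tilde P_n$-probability at least $1/2$ for infinitely many $n$. It is the event that defines the corresponding shortfall $\Delta(\hat\beta;Q_{\pm\lambda},\mp\lambda)$. A change of measure gives (5.1).

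**(b)** For a cell $j$ of positive probability, let $\gamma_{aj}(u)=\log\mathbb E[e^{uY(a)}\mid Z\in j]$. Define $\omega_j$ like $\omega$, using variances given the cell. For $p\in[0,1]$, put
$$\Psi_j(p)=p\,\gamma_{1j}(\lambda/p)+(1-p)\,\gamma_{0j}(-\lambda/(1-p)),$$
where a term with a zero prefactor is zero. Given the assignments and cell labels, the outcomes are independent with their cell laws. With $\hat p_j=N_{1j}/N_j$, this gives
$$\mathbb Ee^{n\lambda\hat\beta_{n,\rm PS}}=\mathbb E\exp\Big\{\sum_jN_j\Psi_j(\hat p_j)\Big\}.\tag{A.17}$$

With $u=\lambda/p$, the first two derivatives of $p\mapsto p\gamma_{1j}(\lambda/p)$ are $\gamma_{1j}(u)-u\gamma_{1j}'(u)$ and $u^2\gamma_{1j}''(u)/p$. The other arm is analogous. Hence $\Psi_j'(\pi)=-\lambda^2\omega_j/2+O(|\lambda|^3)$, and $\Psi_j''(p)=O(\lambda^2)$ for $|p-\pi|\le\underline\pi/2$. Also $|\Psi_j|\le2B|\lambda|$ everywhere. It follows that, on all of $[0,1]$,
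$$\Psi_j(p)\le\Psi_j(\pi)+\Psi_j'(\pi)(p-\pi)+C|\lambda|(p-\pi)^2.$$

Insert this bound in (A.17), and replace $\Psi_j'(\pi)$ by
$$b_j=\Psi_j'(\pi)+\lambda^2\bar\omega/2=-\lambda^2(\omega_j-\bar\omega)/2+O(|\lambda|^3).$$
Under SSRA this changes nothing. Under SPBR it changes the exponent by a quantity bounded in $n$, because $|\sum_{j\subset s}N_j(\hat p_j-\pi)|\le1$ in each stratum.

Given $\mathbf Z$, SPBR is SSRA conditioned on $N_{1s}=\lfloor\pi(s)N_s\rfloor$ for all $s$. By Stirling's formula, that event has probability at least a constant times $(n+1)^{-\mathcal S/2}$. After the replacement we may therefore bound the expectation by its value under SSRA, at the cost of a factor $e^{o(n)}$.

Under SSRA and given $\mathbf Z$, the $\hat p_j$ are independent. Each takes at most $n+1$ values, and $\Pr(\hat p_j=p\mid\mathbf Z)\le e^{-N_j\mathrm{kl}(p,\pi)}$, where $\mathrm{kl}$ is the Bernoulli divergence. Since $(n+1)^{K_n}=e^{o(n)}$,
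$$\mathbb Ee^{n\lambda\hat\beta_{n,\rm PS}}\le e^{o(n)}\Big(\sum_jG(j)\,e^{\Psi_j(\pi)+\Gamma_j}\Big)^n,$$
where
$$\Gamma_j=\max_{p\in[0,1]}\{b_j(p-\pi)+C|\lambda|(p-\pi)^2-\mathrm{kl}(p,\pi)\}.$$

Take $\lambda_0$ so that $C\lambda_0\le1$. Pinsker's inequality $\mathrm{kl}(p,\pi)\ge2(p-\pi)^2$ then confines the maximizer to $|p-\pi|\le|b_j|=O(\lambda^2)$. There $\mathrm{kl}(p,\pi)=(p-\pi)^2/(2\pi_0\pi_1)+O(\lambda^6)$. So
$$\Gamma_j\le\frac{\lambda^4}{8}\pi_0\pi_1(\omega_j-\bar\omega)^2+O(|\lambda|^5).$$

Evaluate $\Psi_j(\pi)$ and $\omega_j$ at the cell containing $Z$. By Assumption 4.1 they converge, boundedly and in probability, to $\bar\gamma(\lambda,Z)$ and $\omega(Z)$. As $\bar\gamma=O(|\lambda|)$,
$$\begin{aligned}\limsup_n\frac1n\log\mathbb Ee^{n\lambda\hat\beta_{n,\rm PS}}&\le\log\mathbb E\exp\Big\{\bar\gamma+\frac{\lambda^4}{8}\pi_0\pi_1\nu^2\Big\}+O(|\lambda|^5)\\&=\Lambda_Q(\lambda)+\frac{\lambda^4}{8}\Omega+O(|\lambda|^5).\end{aligned}$$
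Chernoff's bound at the threshold $\Lambda_Q'(\lambda)$ completes the proof. ∎

## B Proofs of the lemmas and examples

### B.1 Proof of Lemma 2.1

**(a)** Approximation of this kind is used by Cytrynbaum (2021) to avoid smoothness assumptions. Fix $L>0$. Truncate $f$, and approximate the truncation $G$-almost everywhere by uniformly bounded Lipschitz functions. Dominated convergence gives a bounded Lipschitz $g$ with $\mathbb Ee^{L|f-g|}\le2$. Then
$$\Pr(|D_n(f-g)|>\eta)\le\Pr(\mathbb P_n|f-g|>\eta)\le(2e^{-L\eta})^n.$$
Since $D_n(g)=o_t(1)$, $t_n\le n$ and $L$ is arbitrary, the claim follows.

**(b)** If $f$ is bounded and centered within strata, apply Assumption 2.3 to small multiples of $\pm f$. Chernoff's bound gives $\Pr(|D_n(f)|>\eta)\le2\kappa e^{-cn}$ for some $c>0$, which is negligible. Balance is thus equivalent to $D_n(1\{S=s\})=o_t(1)$ for each $s$. This imbalance equals $(N_s/n)\{N_{1s}/N_s-\pi(s)\}$, and $N_s/n=G(S=s)+o_t(1)$ by Hoeffding's inequality. ∎

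### B.2 Verification of Examples 2.1–2.3

*Small blocks.* Hoeffding's lemma, applied to each block, gives
$$\mathbb E[e^{nD_n(f)}\mid\mathbf Z]\le\exp\Big\{\frac J8\sum_if(Z_i)^2\Big\}.$$
For $|f|\le b$ we have $\mathbb Ee^{Jf^2/8}\le1+C_b\mathbb Ef^2$, which gives Assumption 2.3. Chernoff's bound gives balance at every speed $o(n)$. SSRA is the case $J=1$.

*Stratum-based designs.* Given $(\mathbf A,\mathbf S)$, the $Z_i$ are independent with laws $G(\cdot\mid S_i)$. For $|f|\le b$ centered within strata,
$$\mathbb E[e^{nD_n(f)}\mid\mathbf A,\mathbf S]\le\prod_i\big(1+e^b\,\mathbb E[f^2\mid S=S_i]\big).$$
Taking expectations gives Assumption 2.3. Balance of SPBR at speeds $o(n)$ follows from Lemma 2.1(b).

If $Z$ is not almost surely a function of $S$, some stratum splits into sets $B_0,B_1$ of positive probability. The event that $Z_i\in B_{A_i}$ for all $i$ has probability at least $\min_aG(B_a)^n$. On it, $D_n(1_{B_1}-1_{B_0})\ge\underline\pi$. So the design is not balanced at speed $n$.

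*Fine designs.* Fix $\eta>0$ and a bounded box $\mathcal B$. Divide the box into finitely many sets of diameter at most $\eta$. Pair units within these sets as far as possible, and pair the others arbitrarily. This pairing, and hence the optimal one, has cost at most $n\eta+O(1)+\#\{i:Z_i\notin\mathcal B\}$. For bounded Lipschitz $f$, therefore,
$$|D_n(f)|\le C_f\big(\eta+o(1)+\mathbb P_n1\{Z\notin\mathcal B\}\big),$$
with a deterministic $o(1)$. The same bound holds for SPBR within the dyadic cells. There are $o(n)$ cells, each has a rounding error of at most one unit, and those meeting $\mathcal B$ have vanishing diameter.

Finally, $\Pr(\mathbb P_n1\{Z\notin\mathcal B\}\ge\eta)\le2^nG(\mathcal B^c)^{n\eta}$. Enlarging $\mathcal B$ and applying Lemma 2.1(a) gives balance at speed $n$.

*Rerandomization.* If $\alpha_n'\le J\alpha_n$, the expectation of any nonnegative statistic increases by a factor of at most $J$. ∎

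### B.3 Proof of Lemma 3.1

The law of the data is $\alpha_n(\mathbf a\mid\mathbf z)\prod_iQ^{a_i}(dy_i,dz_i)$, which gives the product formula. Under $Q_0$, the function $g=\mathbb E[\ell_a\mid Z]$ is the covariate density ratio and does not depend on $a$. Hence $\mathbb E[\ell_a^2\mid Z]\le g^2+\sum_{a'}\operatorname{Var}(\ell_{a'}\mid Z)$. The right side does not depend on $a$, and its mean is at most $1+d(Q,Q_0)$.

Conditioning on $(\mathbf A,\mathbf Z)$ now bounds the second moment of the likelihood ratio by $\{1+d(Q,Q_0)\}^n$. The Cauchy–Schwarz inequality gives the result. ∎

### B.4 Proof of Lemma 3.2

By Jensen's inequality, $|\gamma_a(\lambda,Z)|\le\log\mathbb E[e^{|\lambda w_aY(a)|}\mid Z]$. So $\gamma_a(\lambda,Z)$ has all exponential moments under $Q$, and the densities $dQ_\lambda^a/dQ^a$ have all moments. Both densities have conditional mean $e^{\bar\gamma-\Lambda_Q}$ given $Z$, so $Q_\lambda$ is well defined. The moment statements under $Q_\lambda$ follow by Cauchy–Schwarz.

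Under $Q_\lambda$ the conditional cumulant functions are $\gamma_a(\lambda+u,z)-\gamma_a(\lambda,z)$. This gives the formula for $\Lambda_{Q_\lambda}$.

On bounded sets of $\lambda$, the function $e^{\bar\gamma}$ and its first two derivatives are bounded by a constant times a power of $\sum_a\mathbb E[e^{C|Y(a)|}\mid Z]$, which is integrable. We may therefore differentiate under the expectation. At zero, $\bar\gamma'=\tau$ and $\bar\gamma''=\sum_a\sigma_a^2/\pi_a$. Hence $\Lambda_Q'(0)=\beta(Q)$ and $\Lambda_Q''(0)=V(Q)$. Applying these identities to $Q_\lambda$ gives the derivatives at $\lambda$.

The equality $V=0$ means that both outcomes are functions of $Z$ with a constant difference. This property is preserved when the marginals are replaced by equivalent measures, so $V(Q_\lambda)=0$ only if $V(Q)=0$. Finally, (3.1) follows from Lemma 3.1 and the identity $\gamma_a-\bar\gamma=(a-\pi)f_\lambda$. ∎

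## C An auxiliary concentration inequality

**Lemma C.1.** *Let Assumption 2.3 hold. Suppose that $|f_a|\le b$ and $\mathbb E_Q[f_a(Y(a),Z)\mid S]=0$ for $a=0,1$, and that $\sum_a\mathbb E_Qf_a^2\le v$. Put $\Sigma_n=\sum_if_{A_i}(Y_i,Z_i)$. The following hold with constants that do not depend on $Q$ or $n$.*

*(a) $\mathbb Ee^{\Sigma_n}\le\kappa e^{C_bnv}$.*

*(b) For every $x>0$, $\Pr\{|\Sigma_n|>C(\sqrt{nvx}+bx)\}\le2\kappa e^{-x}$, where $C$ does not depend on $b$ or $v$.*

*(c) Let $Q$ and $f_a$ depend on $n$, and put $\epsilon=\sqrt{t_n/n}$ for a speed $t$. If $b=O(1/\epsilon)$ and $v\to0$, then $\Sigma_n/n=o_t(\epsilon)$.*

*Proof.* Let $g_a=\mathbb E[f_a\mid Z]$, and write
$$\Sigma_n=n\mathbb P_n(f_A-g_A)+nD_n(g_1-g_0)+n\mathbb P_n(\pi_1g_1+\pi_0g_0).$$
We apply Hölder's inequality with three equal exponents, and use $e^y\le1+y+e^{|y|}y^2$.

Given $(\mathbf A,\mathbf Z)$, the summands of the first term are independent and centered. The exponential moment of three times this term is therefore at most
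$$\mathbb E\prod_i\Big(1+C_b\sum_a\mathbb E[f_a^2\mid Z=Z_i]\Big)\le e^{C_bnv}.$$
Assumption 2.3 bounds the corresponding moment of the second term by $\kappa e^{C_bnv}$. The third term is a centered i.i.d. sum, with bound $e^{C_bnv}$. This proves (a).

For (b), apply (a) to $\pm uf_a$ with $u=\min\{\sqrt{x/(nv)},1/b\}$. Then $|uf_a|\le1$ and $nu^2v\le x$. Chernoff's bound gives $\Pr\{|\Sigma_n|>(C_1+1)x/u\}\le2\kappa e^{-x}$, and $x/u\le\sqrt{nvx}+bx$.

For (c), fix $L>0$ and apply (a) to $\pm L\epsilon f_a$, which are bounded by a constant $b'$. Then
$$\Pr(|\Sigma_n|>\eta n\epsilon)\le2\kappa\exp\{-L\eta t_n+C_{b'}L^2vt_n\}.$$
The limit superior of $t_n^{-1}$ times the logarithm of this probability is at most $\log(2\kappa)-L\eta$. Let $L\to\infty$. ∎
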